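# WAVELET THRESHOLDING FOR NON-GAUSSIAN NOISE: THE ORDER OF THE TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract**

After an orthogonal transform, the noise in a coefficient is a weighted sum of iid errors. We ask when its tail probabilities are Schur monotone in the squared weights, exactly, beyond a threshold depending on the noise alone. A necessary and sufficient condition is obtained for symmetric unimodal densities with kurtosis different from 3 which satisfy a smoothness and tail condition. This condition allows power tails with exponent above 3 and tails $\exp(-|x|^q)$, $q\ne2$. The criterion is the sign of one function built from the Laplace transform. When there is no exponential moment, it reduces to kurtosis larger than 3. For variance mixtures of normal laws, the single condition $\liminf_{x\to\infty}(-xf'/f)>3$ suffices. The best and worst orthonormal bases for soft thresholding follow for large dyadic sample sizes. The method also proves a conjecture of Eskenazis, Nayar and Tkocz on moments.

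## 1 Introduction

The size of a threshold is dictated by the tail of the noise it has to remove. Let the observation errors $X_1,X_2,\dots$ be independent copies of $X$, with density $f$ and variance $\sigma^2<\infty$. Throughout, $f$ is even, positive and non-increasing on $(0,\infty)$. The error in a coefficient of a wavelet transform, or of any orthogonal transform, is

$$S_a=\sum_{i=1}^n a_iX_i,\qquad \sum_{i=1}^n a_i^2=1 .$$

In the Gaussian model of Donoho and Johnstone [8], the row $a$ plays no role. For other noise, each level and each filter produces a different law, which can seldom be computed. One would therefore like to compare these laws.

Averkamp and Houdré [1, Theorem 2.6] found such a comparison for variance mixtures of normal laws: for convex $g$, $Eg(S_a^2)$ is Schur convex in $a^2=(a_1^2,\dots,a_n^2)$. They then asked for an extension to other distributions, and for a version dealing with the tails themselves. Both questions are treated here.

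Write $\prec$ for majorization [16]. Say that the noise has *Schur convex tails* if there is a $t_0$ such that, for every $n$ and all unit vectors $a,b\in\mathbb R^n$,

$$a^2\prec b^2,\quad t\ge t_0\quad\Longrightarrow\quad P(|S_a|>t)\le P(|S_b|>t). \tag{1.1}$$

It has *Schur concave tails* if the reverse inequality holds. Some threshold is unavoidable for non-Gaussian noise, since the variances agree. With $N$ standard normal, (1.1) and the central limit theorem give

$$P(\sigma|N|>t)\le P(|S_a|>t)\le P(|X|>t),\qquad t\ge t_0 . \tag{1.2}$$

There is no constant and no error term in (1.1), and $t_0$ depends neither on $n$ nor on the weights. So (1.1) must hold in the normal range, in the large deviation range, in the range where one summand dominates, and in every transition between them.

Let $\mathcal E=x\,d/dx$ and $B(x)=-xf'(x)/f(x)$. We call $f$ *regular* if:

* **(R1)** $f$ is continuous on $\mathbb R$ and smooth on $(0,\infty)$, and each $\mathcal E^jf$ is bounded on $(0,1]$;
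* **(R2)** as $x\to\infty$, $B\to\beta\in(3,\infty]$ and $\mathcal E^jB/B\to q^j$ for all $j\ge1$, where $q\ge0$ and $q\neq2$.

The last requirement is smooth variation [4]. The densities proportional to $\exp(-|x|^q)$, $q\ne2$, are regular with $\beta=\infty$. Student densities with more than two degrees of freedom are regular with $q=0$ and $\beta<\infty$.

Let $M(\lambda)=Ee^{\lambda X}$, $\kappa=\log M$ and $\lambda^*=\sup\{\lambda:M(\lambda)<\infty\}$. Set

$$\delta(0)=\frac{EX^4-3\sigma^4}{3},\qquad \delta(\lambda)=M(\lambda)^2\,\frac{\lambda\kappa''(\lambda)-\kappa'(\lambda)}{\lambda^3}\quad(0<\lambda<\lambda^*). \tag{1.3}$$

Put $\delta=+\infty$ on $(\lambda^*,\infty)$. If $0<\lambda^*<\infty$, let $\delta(\lambda^*)$ be the left limit, which exists for regular $f$ by Lemma 4.3. Below $\lambda^*$, $\delta(\sqrt v)$ has the sign of the second derivative of $v\mapsto\kappa(\sqrt v)$.

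Our main result, Theorem 4.1, is the following. *If $f$ is regular and $EX^4\ne3\sigma^4$, the tails are Schur convex if and only if $\delta>0$ everywhere, and Schur concave if and only if $\delta<0$ everywhere.* For such noise without exponential moments, the kurtosis alone decides.

Exact tail comparisons are known under other normalizations. Proschan [18] majorizes $a$ rather than $a^2$, so that the variances differ. Positive combinations of gamma variables with a fixed mean are compared in [2], [5], [19]. On the unit sphere most results concern moments or similar test functions: see [9] for signs, [14] for uniform variables, [10] for normal mixtures, [11] for $\exp(-|x|^q)$, and [6] for even moments. The closest work is that of Barthe and Koldobsky [3], who used concavity properties of the Laplace transform to show that equal weights are asymptotically extremal for uniform summands. For those summands, [13] gives a Gaussian tail bound up to a sharp constant factor. Bounded noise is not treated here.

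Section 2 contains an identity for moving weight between two coordinates, and a first extension of the theorem of Averkamp and Houdré. Section 3 shows that the derivatives of the density of $S_a$, up to any given order, alternate in sign beyond a point independent of $a$. The criterion is proved in Section 4. Section 5 deals with normal mixtures which need not be regular, and the last section returns to thresholding.

Below, $U$ is uniform on $[-1,1]$ and independent of everything else. We fix a smooth non-decreasing $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$, and write $p_c(x)=p(x/c)/c$. Constants never depend on $n$ or on the weights. We often use Wintner's theorem that convolutions of symmetric unimodal laws are symmetric unimodal [7].

## 2 Moving weight between two coordinates

The Stein kernel of $f$ (see [20]) is

$$\tau(x)=\frac1{f(x)}\int_{|x|}^\infty yf(y)\,dy .$$

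It satisfies $EX\phi(X)=E\tau(X)\phi'(X)$. For $\alpha=(a_1,a_2)$ with $a_1>a_2>0$, and $u_i=a_i^2$, put

$$Q_\alpha\Phi=\frac{1}{u_1-u_2}\Big(\frac{\partial}{\partial u_1}-\frac{\partial}{\partial u_2}\Big)E\Phi(a_1X_1+a_2X_2).$$

Majorization is generated by transfers between two coordinates. Hence $Eh(S_a)$ is Schur convex in $a^2$ as soon as $Q_\alpha\Phi\ge0$ for all weights, where

$$\Phi(y)=Eh(y+Z),\qquad Z=\sum_{i\ge3}a_iX_i . \tag{2.1}$$

It is Schur concave if the signs are reversed.

Let $K(x,y)=(\tau(x)-\tau(y))f(x)f(y)$. On $\{x>|y|,\ 0\le s\le1\}$, and for $a_1\ge a_2\ge0$, define

$$d\mu=\tfrac12(x^2-y^2)K(x,y)\,dx\,dy\,ds,\qquad \ell_\alpha=\big(s(a_1x+a_2y)^2+(1-s)(a_2x+a_1y)^2\big)^{1/2}.$$

The signed measure $\mu$ does not depend on the weights. With $r=(x^2+y^2)^{1/2}$,

$$\ell_\alpha\le a_1x+a_2|y|\le|\alpha|r,\qquad\text{and}\qquad \ell_\alpha\ge\max(|\alpha|y,\sqrt s\,a_1x)\ \text{ if }y\ge0. \tag{2.2}$$

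**Lemma 2.1** *Let $\Phi$ be even and smooth. Assume that $\Phi'''$ is integrable, or that $\Phi,\dots,\Phi^{(4)}$ are $O(e^{\lambda|y|})$ with $0<\lambda a_1<\lambda^*$. Then*

$$Q_\alpha\Phi=\int\frac{\Phi'''(\ell_\alpha)}{\ell_\alpha}\,d\mu=\int E\Phi^{(4)}(\ell_\alpha U)\,d\mu . \tag{2.3}$$

**Proof:** The derivative in $u_1$ is $(2a_1)^{-1}EX_1\Phi'=\frac12E\tau(X_1)\Phi''$. Therefore

$$(u_1-u_2)Q_\alpha\Phi=\frac12\iint\Phi''(a_1x+a_2y)K(x,y)\,dx\,dy. \tag{2.4}$$

Since $K$ is antisymmetric and even in each variable, the right side equals

$$\iint_{x>|y|}\big[\Phi''(a_1x+a_2y)-\Phi''(a_2x+a_1y)\big]K(x,y)\,dx\,dy .$$

The squares of the two arguments differ by $(u_1-u_2)(x^2-y^2)$. Integrating the derivative of $v\mapsto\Phi''(\sqrt v)$ between them gives the first formula. The integrals converge absolutely, because $\tau f$ is integrable and has exponential moments of all orders below $\lambda^*$. The second formula follows from $\Phi'''(\ell)/\ell=E\Phi^{(4)}(\ell U)$. □

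When $\mu$ has one sign, the quantity needed for soft thresholding is ordered at every threshold.

**Theorem 2.2** *If $\tau$ is non-decreasing on $(0,\infty)$, then $E(|S_a|-\lambda)_+^2$ is Schur convex in $a^2$ for every $\lambda\ge0$. If $\tau$ is non-increasing, it is Schur concave.*

**Proof:** Approximate $(|x|-\lambda)_+^2$ by smooth even functions $h$ such that $h''$ is non-decreasing on $[0,\infty)$ and eventually equal to 2. By Wintner's theorem, $\Phi''$ in (2.1) is bounded and non-decreasing on $[0,\infty)$. Apply (2.3). □

If $F(v)=f(\sqrt{2v})$, then $\tau(\sqrt{2v})=\int_0^\infty F(v+w)/F(v)\,dw$. So $\tau$ is non-decreasing when $F$ is log-convex, which includes all normal mixtures. It is non-increasing when $F$ is log-concave. This gives the analogue of the theorem of Latała and Oleszkiewicz [14] conjectured in [10, after Question 6].

**Corollary 2.3** *Let $f$ be proportional to $\exp(-|x|^q)$, $q>2$. Then $E|S_a|^p$ is Schur concave in $a^2$ for $p\ge2$, and Schur convex for $1\le p\le2$.*

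**Proof:** For $p>2$, $|x|^p$ is a positive multiple of $\int_0^\infty(|x|-\lambda)_+^2\lambda^{p-3}d\lambda$. For $1<p<2$, it is a positive multiple of $\int_0^\infty[x^2-(|x|-\lambda)_+^2]\lambda^{p-3}d\lambda$. Use $ES_a^2=\sigma^2$, and continuity at $p=1$. □

Tails are harder for two reasons. If $h$ is an indicator, then $\Phi^{(4)}$ involves the third derivative of the density of $Z$. Also, $\mu$ need not have one sign.

## 3 The density of a sum far from its centre

Call $S$ *$m$-monotone beyond $t$* if $E\phi^{(k)}(S)\ge0$ for all $k\le m$ and all non-negative $\phi\in C_c^\infty(t,\infty)$. For a density $p$, this means that $(-1)^kp^{(k)}\ge0$ on $(t,\infty)$ as a distribution.

A family of symmetric unimodal laws is *tame* if there are constants $C_j$ and a function $s_0$ such that every variable $z$ with law in the family satisfies the following.

* **(T1)** Its law is a mixture of uniform laws on intervals $[-b,b]$ with $b\le C_0$, and of even, positive, smooth densities whose Stein kernels $\gamma$ satisfy $|\gamma^{j-1}\gamma^{(j)}|\le C_j(1+\gamma)^{j/2}$ for $j\ge1$.
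* **(T2)** $P(z>x+\epsilon s)\le\frac1{16}P(z>x)$ whenever $0<\epsilon\le1$, $s\ge s_0(\epsilon)$ and $0\le x\le2s$.

Both conditions persist, with the same constants, when $z$ is multiplied by $c\in(0,1]$. Indeed the Stein kernel becomes $c^2\gamma(\cdot/c)$. Summands with weight zero are always discarded.

**Theorem 3.1** *Fix a tame family and numbers $m$ and $v$. There is a $t$ such that every finite sum $S=\sum z_i$ of independent variables with laws in the family, and with $ES^2\le v$, is $m$-monotone beyond $t$.*

**Proof:** Add an independent $N(0,\varepsilon)$ summand. These laws are tame uniformly for $\varepsilon\le1$, and no bound below on $t$ depends on $\varepsilon$, so we may let $\varepsilon\to0$ at the end. Now $S$ has a smooth positive unimodal density $p$. Let $\tau_S$ be its Stein kernel.

We integrate by parts along a vector field, as in Malliavin calculus (compare [17]). Condition on the mixture components in (T1), and let $\gamma_i$ be their Stein kernels. For a uniform component $\gamma_i=(b^2-z_i^2)/2$, which also obeys bounds of the form (T1). Put

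$$D=\sum_i\gamma_i(z_i)\frac{\partial}{\partial z_i},\qquad \Gamma=DS=\sum_i\gamma_i(z_i)\ge\varepsilon,\qquad A_j=\frac{D^j\Gamma}{\Gamma}.$$

The functions $g_l=\gamma^{l-1}\gamma^{(l)}$ satisfy $\gamma g_l'=g_{l+1}+(l-1)g_1g_l$. So $(\gamma\partial)^j\gamma$ is $\gamma$ times a polynomial of weight $j$ in the $g_l$, where $g_l$ has weight $l$. Consequently

$$|A_j|\le C(1+\Gamma)^{j/2}. \tag{3.1}$$

Stein's identity gives $E\,DF=E\,SF$. Define $H_0=1$ and $H_{k+1}=(S-D)(H_k/\Gamma)$. Taking $F=\phi(S)H_k/\Gamma$ repeatedly, we get

$$E\phi^{(k)}(S)=E\phi(S)H_k,\qquad\text{that is,}\qquad (-1)^kp^{(k)}(s)=p(s)E(H_k\mid S=s). \tag{3.2}$$

Write $H_k=P_k/\Gamma^k$. Then

$$P_{k+1}=(S+(k+1)A_1)P_k-DP_k,\qquad D\Gamma=\Gamma A_1,\qquad DA_j=A_{j+1}-A_1A_j .$$

Give $S,\Gamma,A_j$ the weights $1,2,j$. Then $P_k$ is a universal polynomial of weight $k$, with leading term $S^k$. By (3.1) and $\Gamma\ge\varepsilon$, the functions $F$ above are bounded. The same computation bounds each $\gamma_i\partial_iF$, which justifies the integrations by parts.

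By (3.1) and Young's inequality, $P_k\ge\frac12S^k-C\Gamma^{k/2}$ once $S$ exceeds a constant. Moreover $C\Gamma^{-k/2}\le\frac14(S/\Gamma)^k+C^2S^{-k}$. Hence

$$H_k\ge\tfrac14(S/\Gamma)^k-C^2S^{-k}.$$

The identity $ES\phi(S)=E\Gamma\phi'(S)$ says that $E(\Gamma\mid S=s)=\tau_S(s)$. By (3.2) and Jensen's inequality,

$$(-1)^kp^{(k)}(s)\ge\frac{p(s)}{s^k}\Big[\frac14\Big(\frac{s^2}{\tau_S(s)}\Big)^k-C^2\Big],\qquad 1\le k\le m. \tag{3.3}$$

It remains to show that $\tau_S(s)/s^2\to0$, uniformly over the sums considered. We use the stopping argument behind the Hoffmann-Jørgensen inequality [15]. Fix $\epsilon\le1$, and let $T$ be the first index at which a partial sum $S_k$ leaves $[-s,s]$. If $|S|>(1+\epsilon)s$, then either $|S_T|>s+\epsilon s/2$ or $|S-S_T|>\epsilon s/2$.

Before time $T$ the distance to each endpoint is at most $2s$. So for large $s$, (T2) bounds the probability of the first event by $P(T<\infty)/16$. Independence and Chebyshev's inequality give the same bound for the second. By Lévy's inequality $P(T<\infty)\le2P(|S|>s)$, and thus

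$$P(S>(1+\epsilon)s)\le\tfrac14P(S>s)\qquad\text{for all large }s.$$

Summing over dyadic intervals gives $E(S;S>s)\le4sP(S>s)$. Unimodality gives $\frac34P(S>s)\le\epsilon s\,p(s)$. Therefore $\tau_S(s)\le6\epsilon s^2$, and (3.3) finishes the proof. □

The next lemma provides tame families.

**Lemma 3.2** *Let $p$ be positive and smooth on $[x_1,\infty)$. Assume that $b=-\mathcal E\log p$ satisfies $b\ge3$ and $|\mathcal E^jb|\le C_jb$ there, for all $j$.*

*(i) For $k\in\{0,1\}$ write $\int_x^\infty y^kp(y)dy=x^{k+1}p(x)I(x)$. Then $I\asymp1/b$ and $|\mathcal E^jI|\le C_j'I$, with constants depending only on the $C_j$.*

*(ii) Consider a family of smooth, positive, even, unimodal densities with common $x_1$ and $C_j$. Suppose that $b\to\infty$ uniformly, and that $\log p$ and each of its derivatives are uniformly bounded on compact sets. Then the family is tame and has bounded variances.*

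**Proof:** We have

$$I=\int_0^\infty e^{(k+1)v-\Delta}\,dv,\qquad \Delta=\int_0^vb(xe^w)\,dw. \tag{3.4}$$

Here $|\mathcal E^j\Delta|\le C_j\Delta$ and $(k+1)v\le2\Delta/3$. Also $|b(xe^v)-b(x)|\le C_1\Delta$, so the ratio $b(xe^v)/b(x)$ and its inverse are at most $1+C_1\Delta$. Taking $\Delta$ as the variable of integration gives

$$I\ge\frac c{b(x)},\qquad |\mathcal E^jI|\le C\int_0^\infty(1+\Delta)^je^{-\Delta/3}dv\le\frac{C'}{b(x)}\quad(j\ge0).$$

This proves (i).

For (ii), the Stein kernel is $\gamma=x^2I$ with $k=1$. Thus $|\gamma^{j-1}\gamma^{(j)}|\le C(\gamma/x)^j\le C'\gamma^{j/2}$ for large $x$. On compact sets $\gamma$ and its derivatives are bounded, so (T1) holds. Since $b\to\infty$, the variances are bounded, and $P(z>(1+\epsilon/4)x')/P(z>x')\to0$ uniformly as $x'\to\infty$. Taking $x'=\max(x,\epsilon s/2)$ gives (T2). □

**Theorem 3.3** *Let $f$ be regular. For each $m$ there is a $t_m$ such that $\sum a_iX_i$ is $m$-monotone beyond $t_m$ whenever $\sum a_i^2\le1$. If $\beta=\infty$, then $f$ is tame.*

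**Proof:** For an even unimodal density $p$, smooth away from 0, put

$$p^{[\rho]}(x)=-\int_{|x|}^\infty\chi(y/\rho)\,p'(y)\,dy .$$

This function is smooth and equals $p$ for $|x|\ge2\rho$. The difference $p-p^{[\rho]}$ is a mixture of uniform densities of half-width at most $2\rho$. If $\beta=\infty$, Lemma 3.2(ii) applies to the normalized $f^{[1]}$. So $f$ satisfies (T1), it satisfies (T2) because $B\to\infty$, and Theorem 3.1 applies.

Let $\beta<\infty$, so that $q=0$ and $(-x)^kf^{(k)}/f\to\beta(\beta+1)\cdots(\beta+k-1)$. Let $f_i$ be the density of $a_iX_i$. Take $s$ large and $\rho=\epsilon s$, with $\epsilon\le1/8$ to be fixed. The mass of $f_i^{[\rho]}$ is at most $3\sigma^2a_i^2/\rho^2$. By telescoping, the density of the sum is

$$\mathop{*}_i\big(f_i-f_i^{[\rho]}\big)+\sum_if_i^{[\rho]}*\nu_i . \tag{3.5}$$

Here $\nu_i$ is a positive measure, dominated by the law of $\sum_{j\ne i}a_jX_j$, of mass at least $1-3\sigma^2/\rho^2$.

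After normalization and a change of scale by $2\rho$, the first term falls under Theorem 3.1 with absolute constants. For $\epsilon$ small, depending only on $m$, it is therefore $m$-monotone beyond $s/2$.

For $1\le k\le m$, the function $(-1)^k(f_i^{[\rho]})^{(k)}$ is at least $cs^{-k}f_i(s)$ on $[s/4,2s]$. Its modulus is at most $C_\epsilon s^{-k}f_i(s)$ everywhere. These bounds are uniform in $|a_i|\le1$. As $s\to\infty$, the mass of $\nu_i$ inside $[-s/2,s/2]$ tends to 1 and the mass outside tends to 0, uniformly. So all terms of (3.5) have the required signs in a neighbourhood of every large $s$. □

## 4 The criterion

**Theorem 4.1** *Let $f$ be regular, with $EX^4\ne3\sigma^4$ ($EX^4=\infty$ is allowed).*

*(a) The tails are Schur convex if and only if $\delta(\lambda)>0$ for all $\lambda\ge0$.*

*(b) The tails are Schur concave if and only if $\delta(\lambda)<0$ for all $\lambda\ge0$.*

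*In particular, if $X$ has no exponential moment, its tails are Schur convex if and only if $EX^4>3\sigma^4$.*

Let $\varsigma=\operatorname{sgn}(2-q)$. We shall split $\mu$ into an outer part, which has the sign $\varsigma$, and a compactly supported inner part. The inner part is tested against a function with many positive derivatives. Such a function is nearly a mixture of exponentials, and this is how $\delta$ enters.

**Lemma 4.2** *There is an $R_0$ such that, for $x>y>0$ with $x^2+y^2\ge R_0^2$, and for all $j$,*

$$\varsigma(\tau(x)-\tau(y))>0,\qquad |\mathcal E^j\tau(x)-\mathcal E^j\tau(y)|\le C_j|\tau(x)-\tau(y)| .$$

**Proof:** By Lemma 3.2(i) and (R1), $|\mathcal E^j\tau|\le C_j\tau$ on $(0,\infty)$. In (3.4), with $p=f$ and $k=1$, we have $\mathcal E\Delta=(q+o(1))\Delta$ as $x\to\infty$, uniformly in $v$. If $q=0$, this gives $\mathcal EI=o(I)$. If $q>0$, substitute $v=w/B(x)$. Then $\Delta\ge w$ for large $x$, and $\Delta\to w$, so dominated convergence gives $\mathcal EI/I\to-q$. In both cases $\mathcal E\tau/\tau\to2-q$.

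Hence $\varsigma\mathcal E\tau\ge c\tau$ on some $[x_1,\infty)$, and $|\mathcal E^{j+1}\tau|\le C\varsigma\mathcal E\tau$ there. Integration proves the lemma for $y\ge x_1$. On $[0,x_1]$, $\tau$ lies between positive constants, while $\tau(x)$ tends to $\infty$ if $q<2$ and to 0 if $q>2$. Thus $\varsigma(\tau(x)-\tau(y))\ge c(\tau(x)+\tau(y))$ for $y\le x_1$ and $x$ large. □

So the negative part of $\varsigma\mu$ lives on $\{r\le R_0\}$ and has mass at most some $C_*\in(0,\infty)$. By (2.2), there are $R_1>R_0$ and $c_*>0$ such that

$$\int_{R_0<r\le R_1}P(\ell_\alpha U\ge R_0+1)\,\varsigma\,d\mu\ge c_*\qquad\text{whenever }|\alpha|=1. \tag{4.1}$$

For $a_1\ge a_2\ge0$, define the possibly infinite quantity

$$L(\alpha)=\int Ee^{\ell_\alpha U}d\mu=\int\frac{\sinh\ell_\alpha}{\ell_\alpha}\,d\mu .$$

**Lemma 4.3** *We have $\delta(\lambda)=4L(\lambda,\lambda)$ for all $\lambda\ge0$, and $\varsigma\delta(\lambda)>0$ for large $\lambda$. If $\varsigma\delta>0$ everywhere, then $\varsigma L>0$ everywhere. If $0<\lambda^*<\infty$ and $\delta(\lambda^*)<\infty$, then $M(\lambda^*)<\infty$.*

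**Proof:** Since $E\tau(X)=\sigma^2$ and $EX^2\tau(X)=EX^4/3$,

$$L(0,0)=\tfrac18E(X_1^2-X_2^2)(\tau(X_1)-\tau(X_2))=\delta(0)/4 .$$

For $0<a_2<a_1<\lambda^*$, Lemma 2.1 with $\Phi=\cosh$ gives

$$L(\alpha)=\frac{M(a_1)M(a_2)}{2(a_1^2-a_2^2)}\Big(\frac{\kappa'(a_1)}{a_1}-\frac{\kappa'(a_2)}{a_2}\Big)=\frac{M(a_1)M(a_2)}{2(a_1^2-a_2^2)}\int_{a_2}^{a_1}\frac{\lambda\delta(\lambda)}{M(\lambda)^2}\,d\lambda. \tag{4.2}$$

By (2.2) and dominated convergence, this extends to $a_2=0$ and yields $L(\lambda,\lambda)=\delta(\lambda)/4$ for $\lambda<\lambda^*$.

Now let $\lambda^*<\infty$, so that $\varsigma=1$. For $0\le y\le1$ and large $x$, the density of $\mu$ is at least $cx^2f(x)$. Since $\ell_\alpha\ge\sqrt s\,a_1x$, we get $L(\alpha)=\infty$ when $a_1>\lambda^*$. Since $\ell_{(\lambda,\lambda)}=\lambda(x+y)$, finiteness of $L(\lambda^*,\lambda^*)$ forces that of $M(\lambda^*)$.

By monotone convergence on $\{r>R_0\}$, $L(\alpha)=\lim_{c\uparrow1}L(c\alpha)$. So the left limit $\delta(\lambda^*)$ exists and equals $4L(\lambda^*,\lambda^*)$. With (4.2), the same limit gives $L(\alpha)>0$ for $a_2<a_1=\lambda^*$ when $\delta>0$.

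Finally, for $|\alpha|=1$, (4.1) gives $\varsigma L(\lambda\alpha)\ge c_*e^{\lambda(R_0+1)}-C_*e^{\lambda R_0}$, which is positive for large $\lambda$. □

**Lemma 4.4** *Suppose that $\varsigma\delta>0$ everywhere, and put $\mu_R=(1-\chi(r/R))\mu$. There are $R\ge R_1$ and an integer $m$ such that*

$$\varsigma\int E(\ell_\alpha U-z)_+^m\,d\mu_R\ge0\qquad\text{for all }\alpha\neq0\text{ and all }z\in\mathbb R .$$

**Proof:** Let $\lambda_0=2C_*/c_*$, and define $L_R$ like $L$, with $\mu_R$ in place of $\mu$. The continuous functions $\varsigma L_R$ increase to $\varsigma L>0$. By compactness, we can fix $R\ge R_1$ such that $\varsigma L_R$ has a positive lower bound on $\{|\alpha|\le\lambda_0\}$.

By homogeneity assume $|\alpha|=1$. By (4.1), the expression in the lemma is at least

$$c_*(R_0+1-z)_+^m-C_*(R_0-z)_+^m .$$

By Bernoulli's inequality this is non-negative if $R_0-z\le2m/\lambda_0$. Otherwise, for $m\ge\lambda_0R_0$, we have $z=-m/\lambda$ with $0<\lambda\le\lambda_0$. The expression then equals

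$$|z|^m\,\varsigma\int E(1+\lambda\ell_\alpha U/m)_+^m\,d\mu_R .$$

As $m\to\infty$, this integral tends to $L_R(\lambda\alpha)$, uniformly in $\alpha$ and in $\lambda\le\lambda_0$. □

**Proof of Theorem 4.1, sufficiency:** If $\delta$ has a constant strict sign, that sign is $\varsigma$ by Lemma 4.3. Fix $R$ and $m$ as in Lemma 4.4.

Let $\eta$ be smooth and non-decreasing, equal to 0 on $(-\infty,t]$ and to 1 on $[2t,\infty)$. Take $h(x)=\eta(x)+\eta(-x)$ in (2.1), so that

$$\Phi(y)=\varphi(y)+\varphi(-y),\qquad \varphi(y)=E\eta(y+Z).$$

We show that $\varsigma Q_\alpha\Phi\ge0$ for $t\ge t_0$, with $t_0$ independent of $\eta$ and of the weights. Letting $\eta$ tend to $\mathbf 1_{(t,\infty)}$ then proves the ordering. By Theorem 3.3, for large $t$ (in particular $t>4R$),

$$\varphi^{(k)}\ge0\quad\text{on }(-\infty,3t/4],\qquad 0\le k\le m+5. \tag{4.3}$$

*The inner part.* For $z<0$, Taylor's formula between $z$ and 0, together with (4.3), gives $|z|^k\varphi^{(k)}(z)\le k!$ for $k\le m+4$. So the base point in Taylor's formula for $\varphi^{(4)}$ can be sent to $-\infty$. This gives Williamson's representation [21]

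$$\varphi^{(4)}(y)=\frac1{m!}\int_{-\infty}^{2R}(y-z)_+^m\,\varphi^{(m+5)}(z)\,dz,\qquad y\le2R .$$

On the support of $\mu_R$ we have $\ell_\alpha\le2R$. Hence Lemma 4.4 yields

$$\varsigma\int E\Phi^{(4)}(\ell_\alpha U)\,d\mu_R\ge0. \tag{4.4}$$

*The outer part when $\beta=\infty$.* Use polar coordinates $(r,\theta)$, with $0<|\theta|<\pi/4$. For fixed $\theta$ and $s$ we have $\ell_\alpha=cr$ with $c\le1$. The radial integral of $E\Phi^{(4)}(\ell_\alpha U)$ against $\varsigma(\mu-\mu_R)$ is then a positive multiple of

$$E\eta^{(4)}(cW_\theta+Z). \tag{4.5}$$

Here $W_\theta$ is independent of $Z$, with density proportional to

$$\int_{|x|}^\infty\chi(r/R)\,\pi_\theta(r)\,dr,\qquad \pi_\theta(r)=r^2|K(r\cos\theta,r\sin\theta)| .$$

By Lemma 4.2, for $r\ge R$,

$$-\mathcal E\log\pi_\theta=B(r\cos\theta)+B(r|\sin\theta|)+O(1), \tag{4.6}$$

where all $\mathcal E$-derivatives of the last term are bounded uniformly in $\theta$. On $(0,\infty)$ we have $B\ge0$ and $|\mathcal E^jB|\le C_j(1+B)$. Also $B(r\cos\theta)\to\infty$ uniformly. So Lemma 3.2(i), with $k=0$, applies uniformly to $\pi_\theta$. It shows that the density of $W_\theta$ also satisfies (4.6) for large arguments.

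Moreover $\log(\pi_\theta/\pi_\theta(R))$ and each of its derivatives are uniformly bounded on compact subsets of $[R,\infty)$. By Lemma 3.2(ii), the $W_\theta$ form a tame family with bounded variances. Since $f$ is tame too, Theorem 3.1 with $\phi=\eta'$ shows that (4.5) is non-negative for large $t$. With (2.3) and (4.4), this settles the case $\beta=\infty$.

*The outer part when $\beta<\infty$.* Here $\varsigma=1$. Write $\alpha=\sqrt u\,(b_1,b_2)$ with $b_1^2+b_2^2=1$, and put $\Phi_u(x)=\Phi(\sqrt u\,x)$. Let $g=\tau f$, so that $g'=-xf$, and let

$$\omega=g_{b_1}*f_{b_2}-g_{b_2}*f_{b_1},\qquad k(x)=\frac1{b_1^2-b_2^2}\int_x^\infty\omega .$$

Since $k(0)=0$, (2.4) gives $u^2Q_\alpha\Phi=\int_0^\infty\Phi_u'''k$. This identity holds for all smooth even test functions with integrable third derivative. Comparing it with (2.3), we see that $xk(x)\,dx$ is the image of $\mu$ under $\ell_{(b_1,b_2)}$.

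We claim that for large $x$, uniformly in $(b_1,b_2)$,

$$k''(x)\asymp xf(x),\qquad |k'(x)|\le Cx^2f(x),\qquad |k(x)|\le Cx^3f(x). \tag{4.7}$$

Let $\phi$ be $g$ or $(xg)'$, with $c_\phi=1$ or $3-\beta$ respectively, and let $\psi$ be $f$ or $(xf)'$. Then

$$\frac{(\phi_b*\psi_{b'})'(x)}{g'(x)}\longrightarrow c_\phi\,b^{\beta-3}\int\psi,\qquad\text{uniformly for }b,b'\in(0,1]. \tag{4.8}$$

To see this, split off $\psi_{b'}(y)\chi(4|y|/x)$. Its derivative is uniformly $O(f(x)/x)=o(|g'(x)|)$, so its convolution with the integrable $\phi_b$ is negligible. The rest of $\psi_{b'}$ lives on $|y|\le x/2$. There

$$\frac{(\phi_b)'(x-y)}{g'(x)}-c_\phi b^{\beta-3}(1-y/x)^{1-\beta}\to0$$

uniformly. Indeed $x^3f$ is regularly varying of negative index, so its ratios converge uniformly on half-lines [4, Theorem 1.5.2]. Tightness of the $\psi_{b'}$ now gives (4.8).

It follows that $\omega'/g'\to b_1^{\beta-3}-b_2^{\beta-3}$ uniformly. Since $b\,\partial_bp_b=-((xp)')_b$, (4.8) also shows that the derivatives along the circle converge uniformly near $b_1=b_2$. At that point $\omega$ vanishes and the limit has a simple zero. Hence $\omega'/g'\asymp b_1^2-b_2^2$, which is the first part of (4.7). The other two parts follow by integration, because $\beta>3$.

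Let $x_0=t/(2\sqrt u)$. By (4.3), $\Phi'$, $\Phi''$ and $\Phi'''$ are non-negative on $[0,3t/4]$. Thus (4.4) and $\mu-\mu_R\ge0$ give $\int_0^{x_0}\Phi_u'''k\ge0$. Next,

$$\int_{x_0}^\infty\Phi_u'''k=\int_{x_0}^\infty\Phi_u'k''+\Phi_u'(x_0)k'(x_0)-\Phi_u''(x_0)k(x_0).$$

By Wintner's theorem, $\Phi'\ge0$ on all of $[0,\infty)$. So, by (4.7), the right side is at least

$$x_0f(x_0)\Big[c\big(\Phi(3t)-\Phi(t/2)\big)-C\big(t\Phi'(t/2)+t^2\Phi''(t/2)\big)\Big].$$

By Taylor's formula on $[t/2,3t/4]$, the last bracket in round parentheses is at most $32\Phi(3t/4)$. Chebyshev's inequality gives $\Phi(3t/4)\le16\sigma^2/t^2$ and $\Phi(3t)\ge1-\sigma^2/t^2$. Hence $Q_\alpha\Phi\ge0$ for large $t$. □

**Proof of Theorem 4.1, necessity:** Suppose that the tails are ordered. By (1.2) or its reverse, Schur convexity forces $q<2$ and Schur concavity forces $q>2$. So the direction is $\varsigma$, and we must show that $\varsigma\delta>0$.

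If $EX^4=\infty$, then $q=0$ and $\delta(0)=\infty$. Otherwise the Edgeworth expansion [12, XVI.4] gives, for $n$ equal weights and fixed $x$,

$$P(|S_a|>\sigma x)=P(|N|>x)+\frac{\delta(0)}{4\sigma^4n}\,(x^3-3x)\frac{e^{-x^2/2}}{\sqrt{2\pi}}+o(1/n).$$

Take $x>\max(\sqrt3,t_0/\sigma)$ and compare with (1.2) or its reverse. Since $\delta(0)\ne0$, we obtain $\varsigma\delta(0)>0$.

Now let $0<z<\lambda<\lambda^*$, with $z$ so small that $\delta(z)\ne0$. Assume $t_0\ge1$, put $T=t_0\sqrt{n+2}$, and let

$$h_\pm(x)=(\cosh\lambda x\pm\cosh zx)\,\chi(|x|/T).$$

Both functions vanish on $[-T,T]$ and are non-decreasing on $[0,\infty)$. Use the weights $(a_1,a_2,1,\dots,1)\in\mathbb R^{n+2}$ with $a_1^2+a_2^2=2$. The ordering of the tails gives $\varsigma Q_\alpha\Phi\ge0$. Letting $a_1\downarrow1$ in (2.3),

$$\varsigma\int Eh_\pm^{(4)}(\ell_{(1,1)}U+Z)\,d\mu\ge0 .$$

Here $|\mu|$ is finite, so removing the factor $\chi$ changes the integral by $O(e^{2\lambda T})$. By Lemma 4.3, and choosing the sign $\pm$ suitably,

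$$\varsigma\lambda^4\delta(\lambda)M(\lambda)^n\ge z^4|\delta(z)|M(z)^n-Ce^{2\lambda t_0\sqrt{n+2}}, \tag{4.9}$$

with $C$ uniform for bounded $\lambda$. Since $M(z)>1$, the right side is positive for large $n$. Thus $\varsigma\delta(\lambda)>0$.

Finally, suppose that $0<\lambda^*<\infty$ and $\delta(\lambda^*)<\infty$. Then $M(\lambda^*)<\infty$ by Lemma 4.3. Letting $\lambda\uparrow\lambda^*$ in (4.9), with $n$ large and fixed, gives $\delta(\lambda^*)>0$. □

**Remark 4.5** If $f$ is regular and $\tau$ is monotone, then $\varsigma\mu$ is a non-zero positive measure, and $\varsigma\delta>0$ by Lemma 4.3. So $\exp(-|x|^q)$ has Schur convex tails for $0<q<2$ and Schur concave tails for $q>2$.

**Remark 4.6** A heavy tail does not suffice. The density proportional to $1/(1+|x|^\beta)$, $\beta>3$, is regular and is not a normal mixture. Its kurtosis is infinite for $\beta\le5$, and otherwise equals

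$$\frac{\sin^2(3\pi/\beta)}{\sin(\pi/\beta)\sin(5\pi/\beta)} .$$

The tails are Schur convex for $\beta=4$ and for $\beta=6$, where the kurtosis is 4. For $\beta=10$ the kurtosis is about 2.12, and the tails are ordered in neither direction.

## 5 Normal mixtures

In the class considered by Averkamp and Houdré, smooth variation can be dropped.

**Theorem 5.1** *Let $X=\sqrt Y\,N$, with $Y>0$ independent of $N$. If $\liminf_{x\to\infty}B(x)>3$, the tails are Schur convex.*

**Proof:** Let $\Psi(v)=P(vN^2>1)$. Then $\Psi''$ is a positive multiple of

$$\psi(v)=v^{-7/2}(1-3v)e^{-1/(2v)} .$$

With $\epsilon_i=a_i^2/t^2$, we have $P(|S_a|>t)=E\Psi(\sum\epsilon_iY_i)$. Exchanging $Y_1$ and $Y_2$ shows that the difference of the derivatives in $\epsilon_1$ and $\epsilon_2$ is

$$\frac12\int_{\epsilon_2}^{\epsilon_1}E(Y_1-Y_2)^2\,\Psi''\Big(vY_1+(\epsilon_1+\epsilon_2-v)Y_2+\sum_{i\ge3}\epsilon_iY_i\Big)dv .$$

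By symmetry, it is enough to prove that

$$E(Y_1-Y_2)_+^2\,\psi\Big(\sum\epsilon_iY_i\Big)\ge0 \tag{5.1}$$

for all positive $\epsilon_i$ whose sum $\epsilon$ is small. This is clear if $Y$ is bounded, so assume that it is not.

*One summand.* Let $\xi=Y/x^2$ and $I_j=E\xi^{-j-1/2}e^{-1/(2\xi)}$. For some $\gamma>0$ and all large $x$, we have $I_1/I_0=B(x)\ge3+\gamma$. By Cauchy–Schwarz, $I_{j+1}/I_j$ is non-decreasing in $j$. Hence $E\psi(\xi)=I_3-3I_2\ge\gamma I_0$. Since $x^3f$ is eventually decreasing, $E\Psi(\xi)=P(|X|>x)\le xf(x)\le I_0$. Thus $\zeta=\psi-\gamma\Psi$ satisfies

$$E\zeta(\xi)\ge0. \tag{5.2}$$

On $(0,1/3)$ the ratio $\psi/\Psi'$ is positive and decreasing. So $\Psi'$, and hence $\Psi$, is log-concave there, and $\psi/\Psi$ decreases. Therefore $\zeta$ changes sign only once, from positive to negative. It follows that (5.2) remains true after conditioning on any event $\{Y\le y\}$ of positive probability.

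*Many summands.* Let $V=\sum\xi_i$, where the $\xi_i\ge0$ are independent and satisfy (5.2), and $EV\le\sigma^2\epsilon$. The functions $\psi$ and $\zeta$ are Lipschitz, vanish at 0, and are convex on some interval $[0,2v_*]$. So each of them, called $k$, satisfies

$$k(v+w)\ge k(v)+k(w)-C\big(v\mathbf 1_{\{w>v_*\}}+w\mathbf 1_{\{v>v_*\}}\big). \tag{5.3}$$

For small $\epsilon$ we have $\sum P(\xi_i>v_*)\le1$, and then this sum is at most $2P(V>v_*)$. Adding the $\xi_i$ one at a time in (5.3) gives $E\zeta(V)\ge-3C\sigma^2\epsilon P(V>v_*)$. Hence, for small $\epsilon$,

$$E\psi(V)\ge cP(V>v_*),\qquad c=\gamma\Psi(v_*)/2 .$$

By (5.3) again, $E\psi(v+V)\ge\psi(v)$ for $v\le\min(v_*,c/C)$. For larger $v$, use $\sup_{w\ge v}|\psi'(w)|\le C'v^{-7/2}e^{-1/(2v)}$. Altogether,

$$E\psi(v+V)\ge v^{-7/2}(1-C''\epsilon-3v)e^{-1/(2v)},\qquad v>0. \tag{5.4}$$

*Conclusion.* Condition on $Y_1=y$, and write $(y-Y_2)_+^2=2\int_0^y(y-y')\mathbf 1_{\{Y_2\le y'\}}dy'$. Given $\{Y_2\le y'\}$, (5.4) applies to $V=\sum_{i\ge2}\epsilon_iY_i$. Put $x=\epsilon_1^{-1/2}$ and $w(y)=E(1-Y/y)_+^2\le1$. The left side of (5.1) is then at least

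$$x^4\Big[(1-C''\epsilon)\,E\,w(Y)\xi^{-3/2}e^{-1/(2\xi)}-3I_0\Big].$$

Since $Y$ is unbounded, its law reweighted by $Y^{-3/2}e^{-x^2/(2Y)}$ escapes to infinity as $x\to\infty$. Also $w(y)\to1$. The expectation above is therefore $(1-o(1))I_1$. As $x\ge\epsilon^{-1/2}$ and $I_1\ge(3+\gamma)I_0$, (5.1) follows for small $\epsilon$. □

**Remark 5.2** The strict inequality cannot be relaxed. For the Student law with two degrees of freedom, $B\to3$ and $EY=\infty$. With equal weights, $P(|S_a|>t)\to1$ for every $t$, so (1.1) fails.

## 6 Concluding remarks

Let $W$ be an orthogonal $n\times n$ matrix, and let $z=W(X_1,\dots,X_n)^T$. Let $T_\lambda^S(x)=\operatorname{sgn}(x)(|x|-\lambda)_+$ act coordinatewise. The ratio to the ideal risk studied in [8] and [1] is

$$\Lambda(W)=\inf_\lambda\sup_{\theta\in\mathbb R^n}\frac{E\|T_\lambda^S(\theta+z)-\theta\|^2}{\sigma^2+\sum_i\min(\theta_i^2,\sigma^2)} .$$

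For a row $a$, let $\lambda_n(a)$ be the positive solution of $(n+1)E(|S_a|-\lambda)_+^2=\lambda^2+\sigma^2$. Put $c_n(\lambda)=n(\lambda^2+\sigma^2)/((n+1)\sigma^2)$. By [1, Theorem 2.5], for $n\ge4$, $\Lambda(W)$ is at most the largest value of $c_n(\lambda_n(a))$ over the rows of $W$.

It is also at least the smallest such value. To see this, take $\theta=0$ when $\lambda$ is below every $\lambda_n(a)$, and let all $\theta_i\to\infty$ otherwise.

**Corollary 6.1** *Suppose that the tails are Schur convex. There is an $n_0$ such that, for $n\ge n_0$, $\lambda_n(a)$ is Schur convex in $a^2$. If moreover $n$ is a power of 2 and $H_n$ is the normalized Walsh–Hadamard matrix, then*

$$\Lambda(H_n)\le\Lambda(W)\le\Lambda(I_n)\qquad\text{for every orthogonal }W .$$

*For Schur concave tails, all inequalities are reversed. If $\tau$ is monotone, the corresponding conclusions hold with $n_0=4$.*

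**Proof:** We have $E(|S_a|-\lambda)_+^2=2\int_\lambda^\infty(t-\lambda)P(|S_a|>t)\,dt$, so this quantity is ordered for $\lambda\ge t_0$. By (1.2) or its reverse, its value at $\lambda=t_0$ has a positive lower bound independent of $a$. Hence $\lambda_n(a)\ge t_0$ for all $a$ when $n$ is large, and $\lambda_n(a)$ inherits the order. The rows of $H_n$ and of $I_n$ are the two extremes for majorization. The last assertion follows from Theorem 2.2. □

Under the same assumptions, the threshold of a row with at most $L$ non-zero entries and $\max a_i^2\le1/J$, for an integer $J$, lies between the thresholds for $J$ and for $L$ equal weights. For the Haar basis and Schur convex tails, the thresholds are thus non-increasing from fine to coarse levels, as the numerical examples in [1, Section 6] suggest. For Schur concave tails, Gaussian critical values above $t_0$ are valid in every orthonormal basis without correction.

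Some cases remain outside these results. Theorem 4.1 does not cover kurtosis exactly 3, the index $q=2$, bounded or multimodal noise, or asymmetric noise. The proofs also give no numerical value for $t_0$. When $EX^4$ is finite and different from $3\sigma^4$, the Edgeworth expansion above shows that $t_0\ge\sqrt3\,\sigma$.

## References

[1] Averkamp, R. and Houdré, C., Wavelet thresholding for non-necessarily Gaussian noise: idealism. Ann. Statist. 31, 110–151 (2003). Numbering follows the preprint of December 1999.

[2] Bakirov, N.K., Extrema of the distributions of quadratic forms of Gaussian variables. Theory Probab. Appl. 34 (1989).

[3] Barthe, F. and Koldobsky, A., Extremal slabs in the cube and the Laplace transform. Adv. Math. 174, 89–114 (2003).

[4] Bingham, N.H., Goldie, C.M. and Teugels, J.L., Regular Variation. Cambridge University Press (1987).

[5] Bock, M.E., Diaconis, P., Huffer, F.W. and Perlman, M.D., Inequalities for linear combinations of gamma random variables. Canad. J. Statist. 15, 387–395 (1987).

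[6] Chávez, Á. and Sheng, S., Stability of Khintchine-type inequalities via log-monotonicity. arXiv:2606.19313 (2026).

[7] Dharmadhikari, S. and Joag-Dev, K., Unimodality, Convexity, and Applications. Academic Press (1988).

[8] Donoho, D.L. and Johnstone, I.M., Ideal spatial adaptation by wavelet shrinkage. Biometrika 81, 425–455 (1994).

[9] Eaton, M.L., A note on symmetric Bernoulli random variables. Ann. Math. Statist. 41, 1223–1226 (1970).

[10] Eskenazis, A., Nayar, P. and Tkocz, T., Gaussian mixtures: entropy and geometric inequalities. Ann. Probab. 46, 2908–2945 (2018).

[11] Eskenazis, A., Nayar, P. and Tkocz, T., Sharp comparison of moments and the log-concave moment problem. Adv. Math. 334, 389–416 (2018).

[12] Feller, W., An Introduction to Probability Theory and its Applications, Vol. II, 2nd ed. Wiley (1971).

[13] He, X., Tkocz, T. and Wyczesany, K., A sharp Gaussian tail bound for sums of uniforms. arXiv:2305.06235 (2023).

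[14] Latała, R. and Oleszkiewicz, K., A note on sums of independent uniformly distributed random variables. Colloq. Math. 68, 197–206 (1995).

[15] Ledoux, M. and Talagrand, M., Probability in Banach Spaces. Springer (1991).

[16] Marshall, A.W. and Olkin, I., Inequalities: Theory of Majorization and its Applications. Academic Press (1979).

[17] Nourdin, I. and Viens, F.G., Density formula and concentration inequalities with Malliavin calculus. Electron. J. Probab. 14, 2287–2309 (2009).

[18] Proschan, F., Peakedness of distributions of convex combinations. Ann. Math. Statist. 36, 1703–1706 (1965).

[19] Roosta-Khorasani, F. and Székely, G.J., Schur properties of convolutions of gamma random variables. arXiv:1601.04731 (2016).

[20] Stein, C., Approximate Computation of Expectations. IMS Lecture Notes 7 (1986).

[21] Williamson, R.E., Multiply monotone functions and their Laplace transforms. Duke Math. J. 23, 189–207 (1956).
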